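\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{property}{Property}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\wor}{\mathrm{wor}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\avd}{\mathrm{avd}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\kCSP}{\mathsf{k\,CSP\!-\!q}}
\newcommand{\CSP}{\mathsf{CSP}}

\begin{document}

\title{Deriving tight differential approximation bounds for shift-closed CSPs from the strong chromatic number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
\noindent Culus and Toulouse used orthogonal arrays to bound the differential ratio of a random assignment on $\kCSP$ instances in terms of their strong chromatic number $\nu$. In this work, we determine how the \emph{best} ratio achievable in polynomial time depends on $\nu$, for every finite constraint family $\F$ over a finite abelian group that is closed under shifts (literals).

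We attach to $\F$ two rational exponents $a(\F)$ and $h(\F)$, which a recursive linear program computes from its Fourier support. On $\nu$-partite instances, the worst-case ratio of a random assignment is $\Theta(\nu^{-a(\F)})$, and a deterministic polynomial-time algorithm achieves $\Omega(\nu^{-h(\F)})$. Unless $\mathbf{P}=\mathbf{NP}$, the latter ratio is optimal for every large fixed $\nu$, up to a factor that depends only on $\F$. For $\kCSP$ with $k\geq 4$, both exponents equal $\lfloor k/2\rfloor$, so the orthogonal array bound is optimal in this sense; for $k\leq 3$, a constant ratio is achievable. The possible exponents are exactly $0$ and the rational numbers greater than or equal to $1$.

We also obtain the optimal exponent for all finite Boolean families, with or without literals, when variables may be repeated within a constraint. Finally, under the Unique Games Conjecture, we obtain the leading constant for $\mathsf{Ek\,Lin\!-\!2}$ with $k\geq4$ even.
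\end{abstract}
\hrule

\section{Introduction}

Let $\Sigma$ be an alphabet of size $q\geq 2$, and let $\F$ be a family of rational-valued functions of at most $k$ variables over $\Sigma$, where $k\geq2$. An instance $I$ of the \emph{Constraint Satisfaction Problem} $\CSP(\F)$ asks to maximize
$$\textstyle v(I,x)=\sum_{i=1}^m w_iP_i(x_{J_i}),\qquad x\in\Sigma^n,$$
where $P_i\in\F$, $w_i$ is a positive rational weight, and $J_i$ is a tuple of distinct indices. Minimization is covered by replacing $\F$ with $-\F$. When all functions of arity at most $k$ are allowed, the problem is denoted by $\kCSP$.

Suppose that $\Sigma$ is an abelian group. The \emph{shifts} of a function $P$ are the functions $P_u:y\mapsto P(y+u)$, and $\F$ is \emph{shift-closed} if it contains the shifts of its members. Over $\mathbb{Z}_2$, this means that variables may be negated. Shift-closed families are the usual setting for approximation resistance \cite{C16}. They include satisfiability problems and systems of linear equations with arbitrary right-hand sides.

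\subsection{Approximation measures}

Let $\opt(I)$ and $\wor(I)$ be the largest and smallest solution values on $I$. Their difference $\diam(I)$ is the \emph{diameter} of $I$, which we assume to be positive whenever we form a ratio. The \emph{differential ratio} of a solution $x$ and the \emph{average differential ratio} of $I$ are
$$\frac{v(I,x)-\wor(I)}{\diam(I)}\qquad\text{and}\qquad \avd(I):=\frac{\E_X[v(I,X)]-\wor(I)}{\diam(I)},$$
where $X$ is uniform over $\Sigma^n$. The method of conditional expectations turns any explicit product distribution into a solution that is at least as good as its mean. In particular, the ratio $\avd(I)$ is achievable in polynomial time.

\subsection{Differential approximability and the strong chromatic number}

An instance is \emph{$\nu$-partite} if its variables can be colored with $\nu$ colors so that no constraint involves two variables of the same color. The least such $\nu$ is its \emph{strong chromatic number}.

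Culus and Toulouse \cite{CT24} prove that $\avd(I)\geq\rho(\nu,q,k)$ on $\nu$-partite instances of $\kCSP$. Here $\rho(\nu,q,k)$ is the largest frequency of a row in an orthogonal array of strength $k$ with $\nu$ columns and $q$ symbols. From linear codes, they deduce the bounds $\Omega(\nu^{-\lfloor k/2\rfloor})$ for $q=2$ and $\Omega(\nu^{-k+\lceil\log_{\Theta(q)}k\rceil})$ for $q\geq3$. They ask whether these estimates are tight, which families have a constant average differential ratio, and what this ratio says about computational complexity. They also leave open whether $\kCSP$ has a constant differential approximation outside the cases $k=2$ and $(k,q)=(3,2)$, which rest on Nesterov's algorithm \cite{N98}.

Two results from other areas bear on these questions. First, Peled, Yadin and Yehudayoff \cite{PYY11} show that the largest probability that $\nu$ bits are all equal to $1$, when they are $k$-wise independent with a fixed bias, is $\Theta(\nu^{-\lfloor k/2\rfloor})$. With bias $1/q$ this probability is $\rho(\nu,q,k)$: let the bits mark the zero entries, and fill in the others at random. Hence
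\begin{align}\label{eq-rho}
\rho(\nu,q,k)=\Theta(\nu^{-\lfloor k/2\rfloor})\qquad\text{for all fixed $q$ and $k$.}
\end{align}
Second, Bhaskara and Vijayaraghavan \cite{BV11} prove that the $\infty\to4$ norm of a matrix is $\mathbf{NP}$-hard to approximate within any constant. As $\|Mx\|_4^4$ is a nonnegative quartic, their result rules out a constant differential ratio for $\mathsf{4\,CSP\!-\!2}$. It involves no bound on $\nu$.

On the other hand, Chan's inapproximability bounds \cite{C16} hold on $k$-partite instances, and so do not decrease with $\nu$. Colorings have also been exploited for quadratic programming \cite{AMMN06} and for hypergraph 2-coloring \cite{BGL15}. We know of no earlier result that tells whether an algorithm can do much better than the orthogonal array bound when $k\geq4$ and $\nu$ is large.

\subsection{Outline}

We determine the order in $\nu$ of the best achievable ratio for every finite shift-closed family.

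$\bullet$ In Section~\ref{sec-exp}, we define two exponents $a(\F)$ and $h(\F)$. They depend only on those Fourier characters of $\F$ whose factors can be matched into conjugate pairs.

$\bullet$ In Section~\ref{sec-pos}, we prove the approximation guarantees. The analysis perturbs an optimal solution at a separate scale for each character of $\Sigma$.

$\bullet$ In Section~\ref{sec-neg}, we build almost nonnegative polynomials for which this analysis is tight, and compose them with unique games. The 2-to-2 Games Theorem is enough to obtain $\mathbf{NP}$-hardness.

$\bullet$ In Section~\ref{sec-noshift}, we consider families that are not shift-closed.

\subsection{Conventions and notations}

The alphabet and the family $\F$ are fixed. The letter $C$ denotes a positive constant that depends only on them and may change from line to line. The same goes for the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$. For a vector $e$ of natural numbers, $|e|$ is the sum of its entries, $\supp e$ is its support, and $t^e=\prod_it_i^{e_i}$, with $0^0=1$.

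\medskip{\bf{\em Function families.}} We use three shift-closed families over $\mathbb{Z}_q$ from \cite{CT24}. A function is in $\mathcal{I}_q^t$ if fixing any $t$ of its variables does not change its mean. It is in $\mathcal{E}_q$ if it is invariant under adding the same symbol to all its variables. It is in $\mathcal{O}_q$ if its average over these $q$ uniform shifts is constant.

\subsection{Obtained approximation bounds}

\begin{theorem}\label{thm-main}
Let $\F$ be a finite shift-closed family over a finite abelian group, and let $a=a(\F)$ and $h=h(\F)$ be the rational numbers of Definition~\ref{def-beta}. There is a constant $C$ such that the following hold for $\CSP(\F)$.
\begin{enumerate}
\item Every $\nu$-partite instance satisfies $\avd(I)\geq\nu^{-a}/C$.
\item If $a>0$, then for every $\nu\geq C$, some instance with at most $\nu$ variables satisfies $\avd(I)\leq C\nu^{-a}$.
\item A deterministic polynomial-time algorithm, which is given neither $\nu$ nor a coloring, achieves the differential ratio $\nu^{-h}/C$ on all $\nu$-partite instances.
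\item If $h>0$, then for every fixed $\nu\geq C$, it is $\mathbf{NP}$-hard to achieve the differential ratio $C\nu^{-h}$ on $\nu$-partite instances, even when a coloring is given.
\end{enumerate}
\end{theorem}

Table~\ref{tab-exp} lists the exponents of some problems. Its second row and \eqref{eq-rho} give the following answer for the bound of \cite{CT24}.

\begin{corollary}[Consequence of Theorem~\ref{thm-main}]
For all $k\geq4$ and $q\geq2$, there is a constant $C$ such that, for every fixed $\nu\geq C$, it is $\mathbf{NP}$-hard to achieve the differential ratio $C\rho(\nu,q,k)$ on $\nu$-partite instances of $\kCSP$, whenever this ratio is at most $1$. For $k\leq3$ and every fixed $q$, $\kCSP$ is approximable within a constant differential ratio.
\end{corollary}

\begin{table}[ht]\small\centering
\begin{tabular}{l|l|c|c}
Problem & Conditions & $a$ & $h$\\\hline
$\kCSP$, $\mathsf{k\,CSP}(\mathcal{E}_q)$, $\mathsf{k\,Sat}$ & $k\in\{2,3\}$ & $1$ & $0$\\
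 & $k\geq4$ & $\lfloor k/2\rfloor$ & $\lfloor k/2\rfloor$\\\hline
$\mathsf{k\,CSP}(\mathcal{I}_q^t)$ & $k\geq4$ and $t<2\lfloor k/2\rfloor$ & $\lfloor k/2\rfloor$ & $\lfloor k/2\rfloor$\\
 & $k$ odd and $t=k-1$ & $0$ & $0$\\\hline
$\mathsf{k\,CSP}(\mathcal{O}_q)$ & & $0$ & $0$\\\hline
Equations \eqref{eq-7a} alone, or \eqref{eq-7b} alone & $q=7$, $k=6$ & $1$ & $1$\\
Equations \eqref{eq-7a} and \eqref{eq-7b} together & $q=7$, $k=6$ & $3/2$ & $3/2$
\end{tabular}
\caption{On $\nu$-partite instances, a random assignment has worst-case ratio $\Theta(\nu^{-a})$. Unless $\mathbf{P}=\mathbf{NP}$, the best polynomial-time ratio for fixed $\nu$ is $\Theta(\nu^{-h})$.}\label{tab-exp}
\end{table}

\section{The exponents of a shift-closed family}\label{sec-exp}

\subsection{Types of characters}

Let $\Lambda$ contain one character from each pair $\{\chi,\bar\chi\}$ of nontrivial characters of $\Sigma$. In particular, $\Lambda$ contains all the real nontrivial characters.

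A character of $\Sigma^n$ is a product $\prod_j\chi_j(x_j)$. Its \emph{type} is the multiset $\alpha$ of its nontrivial factors $\chi_j$, and $\alpha_\chi$ denotes the multiplicity of $\chi$. The \emph{types of $\F$} are the nonempty types of the characters that have a nonzero Fourier coefficient in some $P\in\F$. Only these types can occur in the nonconstant part of an objective function. For shift-closed families, the converse also holds.

\begin{property}\label{pty-express}
Let $\F$ be shift-closed, and let $g:\Sigma^n\to\mathbb{R}$ be a linear combination of characters whose types are types of $\F$. Then, up to an additive constant, $g$ is the objective function of an instance with real weights and $k$ extra variables. Each constraint involves only extra variables and the variables of one character of $g$.
\end{property}

\begin{proof}
It is enough to express $\mathrm{Re}(\gamma\psi)$, where $\gamma\in\mathbb{C}$ and $\psi$ is a character of $g$. Take $P\in\F$ and a character $\phi$ of the same type as $\psi$ with $\hat P(\phi)\neq0$. Choose $J$ such that $\phi(x_J)=\psi(x)$, placing extra variables where $\phi$ is trivial. Since $\E_u[\bar\phi(u)P(y+u)]=\hat P(\phi)\phi(y)$, we have
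$$\mathrm{Re}(\gamma\psi(x))=\E_u\big[\mathrm{Re}\big(\gamma\bar\phi(u)/\hat P(\phi)\big)\,P_u(x_J)\big].$$
Adding a large multiple of the constant $\sum_uP_u(x_J)$ makes all weights positive.
\end{proof}

In our applications the weights are explicit algebraic numbers. We can round them in polynomial time so that no solution value moves by more than $1$.

\begin{definition}
For $e\in\mathbb{N}^\Lambda$, the \emph{paired type} $\alpha(e)$ consists of $e_\chi$ copies of $\chi$ and $e_\chi$ copies of $\bar\chi$ for each $\chi\in\Lambda$ (so $2e_\chi$ copies of $\chi$ if $\chi$ is real). We set
$$A=\{e\neq0 : \alpha(e)\text{ is a type of }\F\},\qquad H=\{e\in A:|e|\geq2\}.$$
\end{definition}

\subsection{A recursive linear program}

Let $B$ be a finite subset of $\mathbb{N}^\Lambda\setminus\{0\}$. For $e\in B$ and $\chi\in\supp e$, let $e^{-\chi}$ be the vector $e$ with its entry at $\chi$ set to zero. Let $B(e,\chi)$ be the set of all $d\in B$ with $\supp d\subseteq\supp e^{-\chi}$.

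\begin{definition}\label{def-beta}
Set $\beta_B(0)=0$. For $e\in B$, define by induction on $|\supp e|$:
\begin{align}\label{eq-beta}
\beta_B(e)=\min_{\chi\in\supp e}\Big(e_\chi+\max\Big\{\sum_d\theta_d\beta_B(d)\ :\ \theta\geq0,\ \sum_d\theta_d\leq1,\ \sum_d\theta_d\,d\leq e^{-\chi}\Big\}\Big),
\end{align}
where $d$ ranges over $B(e,\chi)$. Let $\beta(B)$ be the maximum of $\beta_B$ over $B\cup\{0\}$. The \emph{exponents} of $\F$ are $a(\F)=\beta(A)$ and $h(\F)=\beta(H)$.
\end{definition}

Both halves of Theorem~\ref{thm-main} use this definition through the next lemma. For a real number $N>1$ and $e\in B\cup\{0\}$, consider the monomial
$$m_e(t)=N^{\beta_B(e)}\,t^e,\qquad t\in[0,1]^\Lambda.$$

\begin{lemma}\label{lem-mono}
Let $e\in B$.
\begin{enumerate}
\item For every $\chi\in\supp e$ and every $t\in[0,1]^\Lambda$ with $t_\chi=1/N$, we have
$$m_e(t)\leq\max\{m_d(t):d\in B(e,\chi)\cup\{0\}\}.$$
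\item Equality holds for some such pair $(\chi,t)$ with $\supp t=\supp e$.
\end{enumerate}
\end{lemma}

\begin{proof}
By linear programming duality, the inner maximum in \eqref{eq-beta} equals
$$\min_{\tau\geq0}\Big(\langle e^{-\chi},\tau\rangle+\max_{d\in B(e,\chi)\cup\{0\}}\big(\beta_B(d)-\langle d,\tau\rangle\big)\Big),$$
where $\tau$ is indexed by $\supp e^{-\chi}$ and the minimum is attained. Therefore
$$\beta_B(e)-e_\chi-\langle e^{-\chi},\tau\rangle\leq\max_d\big(\beta_B(d)-\langle d,\tau\rangle\big)$$
for all $\chi$ and $\tau$, with equality for some $\chi$ and $\tau$. Both claims follow by writing $t_\lambda=N^{-\tau_\lambda}$ for $\lambda\in\supp e^{-\chi}$. The entries of $t$ outside $\supp e$ play no role, and item~1 is trivial if $t^e=0$.
\end{proof}

\subsection{Values taken by the exponents}

\begin{property}\label{pty-values}
For $e\in B$, $\beta_B(e)$ is a rational number in $[1,|e|]$, and it equals $|e|$ if $|\supp e|=1$. Moreover, $h(\F)\leq a(\F)\leq h(\F)+1$.
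\end{property}

\begin{proof}
The first claim follows by induction, as $\sum_d\theta_d|d|\leq|e|-e_\chi$ in \eqref{eq-beta}. The elements of $A\setminus H$ have $\beta_A=1$. Since $\sum_d\theta_d\leq1$, a second induction gives $\beta_H(e)\leq\beta_A(e)\leq\beta_H(e)+1$ for $e\in H$.
\end{proof}

Thus both exponents are at most $\lfloor k/2\rfloor$. Furthermore, they coincide whenever $\F\subseteq\mathcal{I}_q^2$, because then $A=H$.

The first five rows of Table~\ref{tab-exp} follow from Property~\ref{pty-values}. Indeed, $\kCSP$ and $\mathsf{k\,Sat}$ have all types of size at most $k$. Among these, $\mathcal{I}_q^t$ retains the types of size greater than $t$. The family $\mathcal{E}_q$ retains those whose product is trivial, which include the paired types, and $\mathcal{O}_q$ retains the others. Some of these families are infinite, but Theorem~\ref{thm-main} still applies. The proof of items~1 and~3 uses only the set of types, and items~2 and~4 apply to any finite shift-closed subfamily with the same types.

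The exponents need not be integers. Consider the following equations modulo~$7$, with arbitrary right-hand sides $b$:
\begin{align}
y_1-y_2+2y_3-2y_4+3y_5-3y_6&\equiv b,\label{eq-7a}\\
y_1+y_2-y_3-y_4+2y_5-2y_6&\equiv b.\label{eq-7b}
\end{align}
Here $\Lambda$ consists of the characters with frequencies $1$, $2$ and $3$. Equation \eqref{eq-7a} contributes the vector $(1,1,1)$ to $A$. Equation \eqref{eq-7b} contributes $(2,1,0)$, $(0,2,1)$ and $(1,0,2)$, each of which has value $1$. Either kind of equation alone thus has exponent $1$. When both are allowed, the inner maximum in \eqref{eq-beta} at $(1,1,1)$ is $1/2$ for each $\chi$, so the exponent is $3/2$.

\begin{proposition}
Over all finite abelian groups and all finite shift-closed families, the values taken by $a(\F)$, and by $h(\F)$, are exactly $0$ and the rational numbers greater than or equal to $1$.
\end{proposition}

\begin{proof}
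By Property~\ref{pty-values} and Table~\ref{tab-exp}, it remains to realize $j+p/p'$ for integers $j\geq1$ and $0\leq p<p'$. Take $p+3$ distinct nontrivial characters $\chi_0,\ldots,\chi_p,\lambda_1,\lambda_2$ of a large enough power of $\mathbb{Z}_2$. Let $e$ be equal to $j$ on these characters and to $0$ elsewhere. Let $B$ consist of $e$ and of all vectors that equal $jp'$ on one $\chi_i$, equal $1$ on one $\lambda_l$, and vanish elsewhere. The latter vectors have value $1$.

In \eqref{eq-beta} at $e$, the vectors that use a given $\chi_i$ can receive a total weight of at most $1/p'$. The inner maximum is therefore $p/p'$ if some $\chi_i$ is removed, and at least $p/p'$ if some $\lambda_l$ is removed. Hence $\beta(B)=j+p/p'$. Finally, let $\F$ consist of the predicates $(1\pm\psi_d)/2$, where $d\in B$ and $\psi_d$ is a character of type $\alpha(d)$. Then $A=H=B$.
\end{proof}

\section{Approximation guarantees}\label{sec-pos}

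\subsection{Previous related works and preliminary remarks}

The argument of \cite{CT24} shifts each color class of an optimal solution by a symbol read from an orthogonal array. We keep the idea of acting on color classes. However, we act on one character at a time and only damp the others, which lets the analysis see the types of $\F$. The array is replaced by hypercontractivity, whose use for bounding solution values of CSPs goes back at least to \cite{AGK04,HV04}.

We need two known results. The first follows from Bonami's inequality (see \cite[Chapter~9]{OD14}): a real polynomial $g$ of degree at most $k$ in independent uniform signs satisfies
\begin{align}\label{eq-bonami}
\E[g^2]^{1/2}\leq3^k\,\E|g|.
\end{align}

\begin{theorem}[\cite{AN06}]\label{thm-AN}
There is an absolute constant $\kappa>0$ and a deterministic polynomial-time algorithm that, given a bilinear form on $[-1,1]^p\times[-1,1]^p$, finds a point at which its value is at least $\kappa$ times its maximum.
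\end{theorem}

Let $Z$ be the set of vectors $z\in\mathbb{C}^\Lambda$ such that $|z_\chi|\leq1$ for all $\chi$, and $z_\chi$ is real when $\chi$ is real. We set $z_{\bar\chi}=\overline{z_\chi}$, so that $z^\alpha$ is defined for every type $\alpha$. For $z$ uniform over $Z$, we have $\E[z^\alpha]=0$ unless $\alpha$ is paired. The functions $z^\alpha$ are linearly independent on $Z$. As all norms on a finite-dimensional space are equivalent,
\begin{align}\label{eq-norm}
\textstyle\max_\alpha|g_\alpha|\leq C\,\E_z\big|\sum_{|\alpha|\leq k}g_\alpha z^\alpha\big|\qquad\text{for all complex coefficients $g_\alpha$.}
\end{align}

Each $z\in Z$ also defines a probability distribution on $\Sigma$:
$$\textstyle p_z(b)=\frac1q\big(1+\frac1q\sum_{\chi\neq1}z_\chi\bar\chi(b)\big).$$
Under $p_z$, a nontrivial character $\chi$ has mean $z_\chi/q$.

\subsection{Color-based perturbations of an optimal solution}

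Fix a $\nu$-partite instance $I$, where we may assume $\nu\geq2$, and an optimal solution $x^*$. Let
$$f=v(I,\cdot)-\E_X[v(I,X)],\qquad\mu=-\min f\geq0.$$
Let $\gamma_\alpha$ be the value at $x^*$ of the part of type $\alpha$ of the Fourier expansion of $f$. Thus $\max f=\sum_\alpha\gamma_\alpha$. We abbreviate $\gamma_{\alpha(e)}$ to $\gamma_e$.

Given $z^1,\ldots,z^n\in Z$, let $Y_j=x^*_j+\xi_j$, where the $\xi_j$ are independent with distributions $p_{z^j}$. Then $\mu+\E[f(Y)]\geq0$. Moreover, a character $\psi=\prod_j\chi_j(x_j)$ satisfies
\begin{align}\label{eq-mean}
\textstyle\E[\psi(Y)]=\psi(x^*)\prod_{j:\chi_j\neq1}\big(z^j_{\chi_j}/q\big).
\end{align}

\begin{lemma}\label{lem-key}
We have $\max f\leq C(\mu+\sum_{d\in A}|\gamma_d|)$. Furthermore, for all $e\in A$, $\chi\in\supp e$, and $t\in[0,1]^\Lambda$ with $t_\chi=1/\nu$,
\begin{align}\label{eq-key}
|\gamma_e|\,t^e\leq C\Big(\mu+\sum_{d\in A:\,d_\chi=0}|\gamma_d|\,t^d\Big).
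\end{align}
\end{lemma}

\begin{proof}
First take all the $z^j$ equal to one uniform $z\in Z$. By \eqref{eq-mean}, the polynomial $\mu+\sum_\alpha\gamma_\alpha q^{-|\alpha|}z^\alpha$ is nonnegative on $Z$. Its mean is at most $\mu+\sum_{d\in A}|\gamma_d|$. Inequality \eqref{eq-norm} then bounds every $|\gamma_\alpha|$, which proves the first claim.

For \eqref{eq-key}, draw in addition one independent variable $s_c$ per color $c$. It is uniform over $\{\pm1\}$ if $\chi$ is real, and over $\{(\pm1\pm i)/\sqrt2\}$ otherwise. For a variable $x_j$ of color $c$, set
$$z^j_\chi=s_c,\qquad z^j_\lambda=\sqrt{t_\lambda}\,z_\lambda\quad(\lambda\in\Lambda\setminus\{\chi\}).$$
Let $g(z,s)=\mu+\E[f(Y)]\geq0$, where the expectation is over the $\xi_j$ only.

The variables of a character of $f$ have distinct colors. So, for fixed $z$, the function $g(z,\cdot)$ is a combination of monomials $\prod_{c\in K}s_c\prod_{c\in L}\bar s_c$, where $K$ and $L$ are disjoint sets of colors, and $L=\emptyset$ if $\chi$ is real. These monomials are orthonormal. Also, $g(z,\cdot)$ is a real polynomial of degree at most $k$ in independent signs.

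The constant coefficient $g_0(z)=\E_s[g(z,s)]$ collects $\mu$ and the types that contain neither $\chi$ nor $\bar\chi$. Averaging over $z$ leaves only the paired types, so
\begin{align}\label{eq-g0}
\textstyle\E_z[g_0(z)]\leq\mu+\sum_{d\in A:\,d_\chi=0}|\gamma_d|\,t^d.
\end{align}
Let $g_1(z)$ be the sum of the coefficients with $|K|=|L|=e_\chi$, or with $|K|=2e_\chi$ if $\chi$ is real. This sum has at most $\nu^{2e_\chi}$ terms. By the Cauchy--Schwarz inequality, \eqref{eq-bonami} and the nonnegativity of $g$,
\begin{align}\label{eq-g1}
|g_1(z)|\leq\nu^{e_\chi}\,\E_s[g(z,s)^2]^{1/2}\leq3^k\nu^{e_\chi}g_0(z).
\end{align}
Now $g_1$ collects the types that agree with $\alpha(e)$ at $\chi$ and $\bar\chi$, and distinct such types give distinct monomials in $z$. The type $\alpha(e)$ gives the coefficient $\gamma_eq^{-2|e|}t^{e^{-\chi}}$. Applying \eqref{eq-norm} to $g_1$, and then \eqref{eq-g1} and \eqref{eq-g0}, yields \eqref{eq-key}, since $t^e=\nu^{-e_\chi}t^{e^{-\chi}}$.
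\end{proof}

\begin{lemma}\label{lem-diam}
For every $B\subseteq A$, we have $\diam(I)\leq C\nu^{\beta(B)}\mu_B$, where $\mu_B=\mu+\sum_{d\in A\setminus B}|\gamma_d|$.
\end{lemma}

\begin{proof}
We show by induction on $|\supp e|$ that $|\gamma_e|\leq C\nu^{\beta_B(e)}\mu_B$ for all $e\in B$. Take $\chi$ and $t$ from item~2 of Lemma~\ref{lem-mono}, with $N=\nu$. In \eqref{eq-key}, the term $\mu$ and the terms with $d\notin B$ sum to at most $\mu_B$. Since $\supp t=\supp e$, a term with $d\in B$ vanishes unless $d\in B(e,\chi)$, in which case the induction hypothesis applies to it. Hence
$$|\gamma_e|\,t^e\leq C\mu_B\max\{m_d(t):d\in B(e,\chi)\cup\{0\}\}=C\mu_B\,\nu^{\beta_B(e)}t^e,$$
and we can divide by $t^e>0$. The induction has depth at most $k$, so the constants remain bounded. As $\diam(I)=\mu+\max f$, the first claim of Lemma~\ref{lem-key} completes the proof.
\end{proof}

\subsection{Derived approximation guarantees}

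\begin{proof}[Proof of Theorem~\ref{thm-main}, item~1]
Apply Lemma~\ref{lem-diam} with $B=A$, and note that $\avd(I)=\mu/\diam(I)$.
\end{proof}

The elements of $A\setminus H$ correspond to quadratic terms, which semidefinite programming can detect. We combine it with interpolation along a line, a device that is also used in \cite{B+15}.

\begin{proof}[Proof of Theorem~\ref{thm-main}, item~3]
The characters with exactly two nontrivial factors form the part $f_2(x)=\sum_{j<l}f_{jl}(x_j,x_l)$ of $f$. Each table $f_{jl}$ is rational, computable in polynomial time, and has zero row and column sums. Consider the quadratic form
$$\textstyle Q(y)=\sum_{j<l}\sum_{b,b'\in\Sigma}f_{jl}(b,b')\,y_{jb}\,y_{lb'},\qquad y\in[-1,1]^{n\times\Sigma}.$$
It equals $f_2(x)$ at the indicator vector of $x$. Its symmetric bilinear form takes the value $Q(\frac{y'+y''}2)-Q(\frac{y'-y''}2)$ at $(y',y'')$, and has maximum at least $\max|Q|$. So Theorem~\ref{thm-AN} provides a vector $y$ with $|Q(y)|\geq\frac\kappa2\max|f_2|$.

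Let $\bar y_j$ be the mean of $y_{jb}$ over $b$. For $\theta\in[0,1]$, consider the product distribution under which $x_j=b$ with probability $(1+\theta(y_{jb}-\bar y_j)/2)/q$. The mean $\varphi(\theta)$ of $f$ under this distribution is a polynomial of degree at most $k$. It satisfies $\varphi(0)=0$, and its coefficient of $\theta^2$ is $Q(y)/(4q^2)$. The algorithm selects the best $\theta$ in $\{0,1/k,\ldots,1\}$ and applies the method of conditional expectations. Let $x$ be its output, and let $\Delta=f(x)+\mu=v(I,x)-\wor(I)$.

The $k+1$ numbers $\varphi(i/k)+\mu$ lie in $[0,\Delta]$. Hence $\mu\leq\Delta$ and, by Lagrange interpolation, $|Q(y)|\leq C\Delta$. It follows that $\max|f_2|\leq C\Delta$. By \eqref{eq-mean}, the polynomial $\sum_{|\alpha|=2}\gamma_\alpha q^{-2}z^\alpha$ is bounded on $Z$ by $\max|f_2|$. So \eqref{eq-norm} gives $|\gamma_d|\leq C\Delta$ for all $d\in A\setminus H$. Thus $\mu_H\leq C\Delta$, and Lemma~\ref{lem-diam} yields $\diam(I)\leq C\nu^h\Delta$.
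\end{proof}

\section{Matching upper bounds}\label{sec-neg}

\subsection{Previous related works and preliminary remarks}

A differential inapproximability bound requires more than a gap between optimal values. On the positive instances, \emph{no} solution may be much worse than those that are easy to find. Our main task is therefore to bound the objective function from below.

A \emph{unique game} with label set $[R]=\{1,\ldots,R\}$ is a distribution over triples $(u,u',\pi)$, where $u$ is a left vertex, $u'$ is a right vertex, and $\pi$ is a permutation of $[R]$. Its \emph{value} is the maximum, over labelings $L$ of the vertices, of the probability that $\pi(L(u))=L(u')$. We use the following consequence of the 2-to-2 Games Theorem.

\begin{theorem}[\cite{DKKMS18,KMS23}, see also \cite{BK22}]\label{thm-UG}
For every small enough $\varepsilon>0$, there is an $R$ such that it is $\mathbf{NP}$-hard to distinguish unique games with $R$ labels and value at least $1/3$ from those with value at most $\varepsilon$.
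\end{theorem}

We encode labels by long codes and average over the neighbors of a vertex, as in \cite{KKMO07}. We use only Fourier coefficients of degree one, an idea familiar from the hardness of quadratic programming \cite{KO09}. The new ingredient is the polynomial that we apply to these coefficients.

\subsection{Almost nonnegative polynomials}

Let $r$ be a positive integer. For $y\in\mathbb{C}^r$ with all $|y_c|\leq1$, we define
$$t(y)=\Big|\frac1r\sum_cy_c\Big|^2,\qquad\sigma(y)=\frac1r\sum_c|y_c|^2,$$
$$U_j(y)=\frac1{r^{2j}}\sum_{c_1,\ldots,c_{2j}\text{ distinct}}y_{c_1}\cdots y_{c_j}\,\bar y_{c_{j+1}}\cdots\bar y_{c_{2j}},$$
with $U_0=1$. Exchanging the two halves of the indices shows that $U_j$ is real. It is obtained from the nonnegative function $t(y)^j$ by deleting the terms with a repeated index, which a strong coloring would forbid. Let $K=2\cdot k!$.

\begin{lemma}\label{lem-U}
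Let $1\leq j\leq k/2$, $t=t(y)$ and $\sigma=\sigma(y)$. If $t\geq K\sigma/r$, then $t^j/2\leq U_j(y)\leq2t^j$. Otherwise, $|U_j(y)|\leq2(K\sigma/r)^j$.
\end{lemma}

\begin{proof}
Write $y^{(i)}=y$ for $i\leq j$ and $y^{(i)}=\bar y$ for $i>j$. M\"obius inversion over the partitions $\Pi$ of $[2j]$ gives
\begin{align}\label{eq-mobius}
U_j(y)=\sum_\Pi\ \prod_{D\in\Pi}\Big((-1)^{|D|-1}(|D|-1)!\ r^{-|D|}\sum_c\prod_{i\in D}y^{(i)}_c\Big).
\end{align}
The partition into singletons contributes $t^j$. The quantity $r^{-|D|}\sum_c\prod_{i\in D}y_c^{(i)}$ has modulus $\sqrt t$ if $|D|=1$, and at most $(\sigma/r)^{|D|/2}$ otherwise. Let $T=\max\{t,K\sigma/r\}$. Every other partition then contributes at most $\prod_D(|D|-1)!\times T^j/K$ in modulus. Since $\sum_\Pi\prod_D(|D|-1)!=(2j)!\leq K/2$, we obtain $|U_j(y)-t^j|\leq T^j/2$. Both claims follow.
\end{proof}

Let $B$ be a nonempty subset of $A$. Set $M=4^k|B|$ and $N=r/(KM)$, and assume that $r$ is large enough for $N>1$. For a collection $y=(y_\chi)_{\chi\in\Lambda}$ of vectors as above, we define
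$$G_B(y)=\sum_{e\in B}N^{\beta_B(e)}\prod_{\chi\in\Lambda}U_{e_\chi}(y_\chi).$$

\begin{lemma}\label{lem-G}
The function $G_B$ has the following properties.
\begin{enumerate}
\item $G_B(y)\geq-\sum_\chi\sigma(y_\chi)$ for all $y$.
\item If all entries of $y$ equal the same $p\in[0,1]$, then $G_B(y)\geq N^{\beta(B)}(p/2)^k$.
\item If $B\subseteq H$, then $|G_B(y)|\leq|B|\,N^{\beta(B)}\sum_\chi\frac1r\sum_c|y_{\chi,c}|^4$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item~1, let $\sigma=\max_\chi\sigma(y_\chi)\leq1$, and let $S$ be the set of all $\chi$ with $t(y_\chi)<K\sigma(y_\chi)/r$. Define $T\in[0,1]^\Lambda$ by $T_\chi=1/N$ if $\chi\in S$, and $T_\chi=t(y_\chi)$ otherwise. For $\chi\in S$, we have $K\sigma(y_\chi)/r\leq(\sigma/M)T_\chi$. By Lemma~\ref{lem-U}, the term of $G_B$ with index $e$ is therefore
\begin{itemize}
\item at least $2^{-k}m_e(T)\geq0$ if $\supp e$ avoids $S$;
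\item at most $2^k(\sigma/M)\,m_e(T)$ in modulus if $\supp e$ meets $S$.
\end{itemize}
Among the maximizers of $m_e(T)$ over $B\cup\{0\}$, let $e^*$ have the smallest support. By item~1 of Lemma~\ref{lem-mono}, this support avoids $S$. By the choice of $M$, the terms of the second kind sum to at least $-2^{-k}\sigma\,m_{e^*}(T)$. If $e^*\neq0$, then the term with index $e^*$ compensates for them, and $G_B(y)\geq0$. If $e^*=0$, then $m_{e^*}(T)=1$, and $G_B(y)\geq-\sigma$.

For item~2, note that $r\geq2k$, so $U_j(p,\ldots,p)\geq(p/2)^{2j}$. All terms are thus nonnegative, and we keep one with $\beta_B(e)=\beta(B)$.

For item~3, let $\eta=\max_\chi\frac1r\sum_c|y_{\chi,c}|\leq1$. For $e\in H$, we have $\prod_\chi|U_{e_\chi}(y_\chi)|\leq\eta^{2|e|}\leq\eta^4$. Jensen's inequality completes the proof.
\end{proof}

\subsection{Derived inapproximability bounds}

From now on, $r=\lfloor(\nu-k)/|\Lambda|\rfloor$ with $\nu$ large, so that $N=\Theta(\nu)$.

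\begin{proof}[Proof of Theorem~\ref{thm-main}, item~2]
Introduce a variable $x_{\chi,c}$ for each $(\chi,c)\in\Lambda\times[r]$. Let $g(x)=G_A(y)$, where $y_{\chi,c}=\chi(x_{\chi,c})$. Every monomial of $g$ is a character of type $\alpha(e)$ for some $e\in A$, so $g$ has mean zero. By Lemma~\ref{lem-G}, $\min g\geq-|\Lambda|$ and $g(0,\ldots,0)\geq2^{-k}N^a$. Property~\ref{pty-express}, followed by rounding, yields an instance with $|\Lambda|r+k\leq\nu$ variables and $\avd(I)=O(\nu^{-a})$.
\end{proof}

In the reduction, $G_H$ is summed over all labels of the game, and their number is much larger than $\nu$. This is why item~1 of Lemma~\ref{lem-G} bounds $G_H$ by a quadratic quantity rather than by a constant: Bessel's inequality then controls the whole sum.

\begin{proof}[Proof of Theorem~\ref{thm-main}, item~4]
Take a unique game from Theorem~\ref{thm-UG}, with $\varepsilon\leq1/(|H|\,|\Lambda|\,N^h)$. For each right vertex $u'$, each $(\chi,c)\in\Lambda\times[r]$ and each $\omega\in\Sigma^R$, introduce a variable $x_{u',\chi,c}(\omega)$ with color $(\chi,c)$. For a label $\ell$ and a left vertex $u$, let
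\begin{align*}
z_{u',\chi,c}(\ell)&=\E_\omega\big[\chi(x_{u',\chi,c}(\omega))\,\bar\chi(\omega_\ell)\big],&
y^{u,\ell}_{\chi,c}&=\E\big[z_{u',\chi,c}(\pi(\ell))\mid u\big].
\end{align*}
The objective function is
$$g(x)=\E_u\sum_{\ell=1}^RG_H(y^{u,\ell}).$$
Since $\nu$ and $R$ are constants, $g$ can be expanded in polynomial time. Each of its monomials is a character of type $\alpha(e)$, with $e\in H$, on variables of distinct colors. We apply Property~\ref{pty-express}, give $k$ new colors to the extra variables, and round the weights. This produces a $\nu$-partite instance, together with its coloring. Up to a known additive constant, its objective function $\tilde g$ satisfies $|\tilde g-g|\leq1$.

\smallskip$\bullet$ {\bf Worst solution value.} The functions $\omega\mapsto\chi(\omega_\ell)$, $\ell\in[R]$, are orthonormal. By Bessel's inequality, $\sum_\ell|z_{u',\chi,c}(\ell)|^2\leq1$, and by convexity, $\sum_\ell|y^{u,\ell}_{\chi,c}|^2\leq1$. Item~1 of Lemma~\ref{lem-G} thus gives $g(x)\geq-|\Lambda|$ for all $x$, whatever the value of the game.

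\smallskip$\bullet$ {\bf Games with value at least $1/3$.} Let $L$ be an optimal labeling, and set $x_{u',\chi,c}(\omega)=\omega_{L(u')}$. Then $z_{u',\chi,c}$ is the indicator of $L(u')$. So all entries of $y^{u,\ell}$ equal $p_{u,\ell}=\Pr[\pi(\ell)=L(u')\mid u]$, and $\E_u[p_{u,L(u)}]\geq1/3$. Item~2 of Lemma~\ref{lem-G} and Jensen's inequality give $g(x)\geq6^{-k}N^h$.

\smallskip$\bullet$ {\bf Games with value at most $\varepsilon$.} Fix a solution $x$ and a color $(\chi,c)$. Let
$$p_{u'}(\ell)=|z_{u',\chi,c}(\ell)|^2,\qquad p_u(\ell)=\E[p_{u'}(\pi(\ell))\mid u]\geq|y^{u,\ell}_{\chi,c}|^2.$$
These nonnegative vectors have sum at most $1$. Complete them to probability distributions, and use these to label the vertices independently. The expected value of the resulting labeling is at least
$$\E\sum_\ell p_u(\ell)\,p_{u'}(\pi(\ell))=\E_u\sum_\ell p_u(\ell)^2\geq\E_u\sum_\ell|y^{u,\ell}_{\chi,c}|^4.$$
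The last quantity is therefore at most $\varepsilon$. By item~3 of Lemma~\ref{lem-G}, $g(x)\leq|H|\,|\Lambda|\,N^h\varepsilon\leq1$.

\smallskip In the second case, every solution has $\tilde g\leq2$. In the first case, a solution with differential ratio at least $\rho$ has
$$\tilde g\geq\rho\max\tilde g+(1-\rho)\min\tilde g\geq\rho\,6^{-k}N^h-|\Lambda|-1.$$
Any ratio $\rho>6^k(|\Lambda|+3)N^{-h}$ thus distinguishes the two cases, and $N=\Theta(\nu)$.
\end{proof}

\subsection{A refined analysis for $\mathsf{Ek\,Lin\!-\!2}$}

For equations modulo $2$ with exactly $k$ variables, we can identify the leading constant. This needs the Unique Games Conjecture \cite{K02}, that is, Theorem~\ref{thm-UG} with $1-\varepsilon$ in place of $1/3$. A proof of the conjecture has been announced in \cite{OAI26}; we keep it as a hypothesis. For even $k$, let $-\kappa_k<0$ be the minimum of the monic Hermite polynomial $\mathrm{He}_k$. For instance, $\mathrm{He}_4(s)=s^4-6s^2+3$ and $\kappa_4=6$.

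\begin{theorem}
Let $k\geq4$ be even. On $\nu$-partite instances of $\mathsf{Ek\,Lin\!-\!2}$, we have $\avd(I)\geq(\kappa_k-C/\sqrt\nu)\,\nu^{-k/2}$. If the Unique Games Conjecture holds, then for every large fixed $\nu$, it is $\mathbf{NP}$-hard to achieve the differential ratio $(\kappa_k+C/\sqrt\nu)\,\nu^{-k/2}$ on these instances.
\end{theorem}

\begin{proof}
Take $r=\nu$ and $U=U_{k/2}$. For a nonzero $y\in[-1,1]^\nu$, let $s=\sum_cy_c/\sqrt\nu$ and $\sigma=\sigma(y)$. Multiply \eqref{eq-mobius} by $\nu^{k/2}$. The partitions into blocks of size at most $2$ sum to $\sigma^{k/2}\mathrm{He}_k(s/\sqrt\sigma)$, and a larger block carries a factor $O(\sigma/\sqrt\nu)$. Hence, for bounded $s$,
\begin{align}\label{eq-hermite}
\nu^{k/2}U(y)=\sigma^{k/2}\mathrm{He}_k(s/\sqrt\sigma)+O(\sigma/\sqrt\nu).
\end{align}

For the first claim, we may assume that $\nu$ is large. Choose $y\in\{\pm1\}^\nu$ such that $s$ is within $2/\sqrt\nu$ of a minimizer of $\mathrm{He}_k$. Flip the color classes of $x^*$ according to a uniformly random permutation of the entries of $y$. In expectation, each character of $f$ is multiplied by $(1+O(1/\nu))U(y)$. By \eqref{eq-hermite}, we obtain $\mu\geq(\kappa_k-O(1/\sqrt\nu))\nu^{-k/2}\max f$, and the claim follows.

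For the second claim, Lemma~\ref{lem-U} gives $U(y)\geq0$ when $s^2\geq K$. With \eqref{eq-hermite}, this shows that $U(y)\geq-\delta\,\sigma(y)$ for all $y$, where $\delta=(\kappa_k+O(1/\sqrt\nu))\nu^{-k/2}$. Run the previous reduction with $U$ in place of $G_H$ and $\varepsilon=\nu^{-k}$. Up to a constant, each monomial is an equation with a rational weight, so neither extra variables nor rounding are needed. The three estimates become $\min g\geq-\delta$, then $\max g\geq1-O(1/\nu)$ for games with value at least $1-\varepsilon$, and $\max g\leq\varepsilon$ for games with value at most $\varepsilon$. A ratio of $(1+C/\nu)(\delta+\varepsilon)$ thus distinguishes the two cases.
\end{proof}

\section{Families that are not shift-closed}\label{sec-noshift}

\subsection{Boolean families}

Let $\F$ be a finite family over the alphabet $\{\pm1\}$. We assume that $\F$ is closed under identification of variables, which amounts to allowing repeated variables in a constraint.

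Let $\F_0$ be the set of functions of $\F$ that occur in some instance with a constant objective function. Let $d$ be the largest even integer such that some $P\in\F_0$ has a nonzero Fourier coefficient of degree $d$, with $d=0$ if there is none.

\begin{theorem}
Let $\F$ be a finite Boolean family that is closed under identification of variables. Then items~3 and~4 of Theorem~\ref{thm-main} hold for $\CSP(\F)$, with $h=d/2$ if $d\geq4$, and $h=0$ otherwise.
\end{theorem}

\begin{proof}
Let $\varphi_P(\theta)$ be the mean of $P$ when its variables are independent with mean $\theta$. We view $\varphi_P$ as a polynomial modulo constants, and take as its norm the difference between its largest and smallest values on $\{0,1/k,\ldots,1\}$.

An instance with a constant objective function gives a relation $\sum_Pw_P\varphi_P=0$ with $w\geq0$. Conversely, given such a relation, take $k$ variables and spread the weight $w_P$ evenly over all tuples of distinct variables. The resulting objective function is symmetric and multilinear, and its restriction to the diagonal is constant. It is therefore constant. Thus $\F_0$ is the union of the supports of the nonnegative relations, which can be taken rational. Summing them gives one relation with support $\F_0$, and hence a constant instance $I_{\mathrm{cst}}$ on $k$ variables that uses exactly the functions of $\F_0$.

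\smallskip$\bullet$ {\bf Algorithm.} By this last relation, the cone generated by $\{\varphi_P:P\in\F_0\}$ is a linear space. This space does not meet the convex hull of $\{\varphi_P:P\notin\F_0\}$, since a common point would give a nonnegative relation whose support is not contained in $\F_0$. The two sets are thus at positive distance from each other.

Split $I$ into the instance $I_0$ formed by the constraints from $\F_0$ and the rest $I_1$. By the above, the total weight of $I_1$, and hence $\diam(I_1)$, is at most $C\|\sum_iw_i\varphi_{P_i}\|$. We compute two solutions. The first comes from the best bias $\theta\in\{0,1/k,\ldots,1\}$ by conditional expectations. The second is the solution $x$ returned by Theorem~\ref{thm-main} on $I_0$, for the shift closure of $\F_0$, whose exponent is $h$ by Property~\ref{pty-values}. Let $\wor(I)+\Delta$ be the better of the two values.

The first solution shows that $\|\sum_iw_i\varphi_{P_i}\|\leq\Delta$, so $\diam(I_1)\leq C\Delta$. The second shows that
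$$\diam(I_0)\leq C\nu^h\big(v(I_0,x)-\wor(I_0)\big)\leq C\nu^h\big(\Delta+\diam(I_1)\big).$$
Therefore $\diam(I)\leq\diam(I_0)+\diam(I_1)\leq C\nu^h\Delta$.

\smallskip$\bullet$ {\bf Hardness.} Assume $d\geq4$. Identifying variables in $I_{\mathrm{cst}}$ shows that $\F_0$ is closed under identification. Deleting one constraint from $I_{\mathrm{cst}}$ expresses a negative multiple of that constraint, up to a constant. So, with $k$ extra variables, constraints from $\F_0$ can be used with weights of either sign.

Let $P\in\F_0$ have a coefficient $\gamma\neq0$ on $x_1\cdots x_d$, and identify its other variables, if any, with a single variable $z$. By the maximality of $d$, the coefficient of $x_1\cdots x_d$ becomes $\gamma+\gamma'z$ for some $\gamma'$. Take the alternating sum over all ways of replacing some of the $x_i$ by new variables $x_i'$. This gives $(\gamma+\gamma'z)D$, where $D=\prod_{i=1}^d(x_i-x_i')$. Now add the two functions obtained by setting $z=x_1$ and $z=x_1'$. Since $(x_1+x_1')(x_1-x_1')=0$, the result is $2\gamma D$. Hence both $D$ and $-D$ can be expressed.

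Consider the reduction of Section~\ref{sec-neg} over $\mathbb{Z}_2$ with $H=\{d/2\}$ and $r=\lfloor(\nu-k)/2\rfloor$. Its objective function $g$ is a homogeneous multilinear polynomial of degree $d$ in $\pm1$ variables. Replace each variable $x$ by $(x-x')/2$, and color the new variables with a second set of $r$ colors. Every monomial becomes a multiple of a copy of $D$, so we obtain a $\nu$-partite instance of $\CSP(\F)$. The first and third estimates of the reduction use only that the table entries have modulus at most $1$. The second is preserved by taking $x'=-x$.
\end{proof}

\subsection{Families with a constant average differential ratio}

By Theorem~\ref{thm-main}, a finite shift-closed family has a constant average differential ratio if and only if none of its types is paired. This question from \cite{CT24} can be answered for all finite families. Let $p=(p_b)_{b\in\Sigma}$ range over the $q$-tuples of probability distributions on $\Sigma$. For $P\in\F$ and an input $y$ of $P$, let $G_{P,y}(p)$ be the mean of $P$ under $p_{y_1}\times p_{y_2}\times\cdots$, minus its mean under the uniform distribution.

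\begin{proposition}
Let $\F$ be any finite family. If the cone generated by the polynomials $G_{P,y}$ contains no nonzero nonnegative function, then $\avd(I)\geq1/C$ on all instances of $\CSP(\F)$. Otherwise, there are instances with $n$ variables and $\avd(I)=O(1/n)$.
\end{proposition}

\begin{proof}
The cone is finitely generated, hence closed. In the first case, compactness gives $-\min G\geq\max|G|/C$ for all its members. Given $I$, apply this to $G=\sum_iw_iG_{P_i,x^*_{J_i}}$. The value $G(p)$ is the mean of $f$ when each $x_j$ is drawn independently from $p_{x_j^*}$. Thus $\min G\geq-\mu$ and $\max G=\max f$, so $\mu\geq\max f/C$.

In the second case, let $G=\sum w_{P,y}G_{P,y}$ be nonzero and nonnegative. Take a group of $\lfloor n/q\rfloor$ variables for each symbol. Spread the weight $w_{P,y}$ evenly over the tuples of distinct variables whose $i$th entry lies in the group of $y_i$. Then $f(x)=G(p)+O(1/n)$, where $p_b$ is the empirical distribution of $x$ on the group of $b$. Hence $\mu=O(1/n)$ and $\max f=\Omega(1)$. A fine enough rounding of the weights preserves both estimates.
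\end{proof}

\section{Conclusions and future research directions}

{\bf{\em The average differential ratio.}}
For finite shift-closed families, this ratio is a good indicator of computational complexity, as was suggested in \cite{CT24}. Unless $\mathbf{P}=\mathbf{NP}$, no polynomial-time algorithm improves on its worst-case value for fixed $\nu$ by more than a factor $O(\nu)$, by Property~\ref{pty-values}. For balanced pairwise independent functions, the possible improvement is only a constant factor.

\medskip{\bf{\em Other families.}}
We have not determined the optimal ratio for families that are not shift-closed, except for Boolean families closed under identification. Without shifts, a hard instance must be almost nonnegative around every biased product distribution at once, and Lemma~\ref{lem-G} does not provide this in general. It would be interesting to know whether a power law with a rational exponent holds for every finite family.

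\medskip{\bf{\em Dependence on the other parameters.}}
An instance with $n$ variables is $n$-partite, so the worst-case average differential ratio of a finite shift-closed family is also $\Theta(n^{-a(\F)})$. In contrast, our hard instances have many more variables than colors, and they do not give an inapproximability bound of $O(n^{-h(\F)})$. The best ratio as a function of $n$ is not settled here, nor is the dependence of our constants on $q$ and $k$.

\end{document}
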